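# A Short Proof of Finite Termination for Benders' Algorithm With Mixed Integer Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanzadeh and Ralphs generalized Benders' method to two-stage stochastic problems with mixed integer variables in both stages, taking all dual functions from one branch-and-bound tree. We give a short, self-contained proof that the method stops at a global minimum after finitely many steps. The problem assumptions are theirs: finite expected recourse, a compact first-stage region, and finitely many scenarios. The proof counts cuts along a single path of the tree. It needs no structure theory for the value function and no bounds on the second-stage variables.

Like the original proof, it requires that each branch-and-bound call return and that the recorded dual solutions and rays come from a finite set. Rays that are recorded separately must be enforced in the master problem, which a finite weight always achieves. Examples show that the theorem is false without either of the first two requirements.

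## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathcal P_1}\ \Psi(x)=c^\top x+\Xi(x),\qquad \Xi(x)=\sum_{\omega\in\Omega}p_\omega\,\phi(\beta^\omega(x)). \tag{SP}$$

The first-stage region $\mathcal P_1=\{x\in\mathbb Z_+^{r_1}\times\mathbb R_+^{n_1-r_1}\mid Ax=b\}$ is nonempty. Scenario $\omega$ has probability $p_\omega>0$ and right-hand side $\beta^\omega(x)=h_\omega-T_\omega x$. The *second-stage value function* is

$$\phi(\beta)=\min\{q^\top y\mid Wy=\beta,\ y\in Y\},\qquad Y=\mathbb Z_+^{r_2}\times\mathbb R_+^{n_2-r_2}. \tag{RV}$$

The constraint data are rational, while $c$ and $q$ may be real. Even small instances have discontinuous objectives.

*Example 1.* Let

$$\phi(\beta)=\min\{y_1+y_3\mid y_1-y_2=\beta_1,\ y_3-y_4=\beta_2,\ y\in\mathbb Z_+\times\mathbb R_+^3\}.$$

Take $\mathcal P_1=[0,3/2]$, with its slack variable suppressed, and $c=-1/2$. There are two equally likely scenarios, $\beta^1(x)=(2,1)$ and $\beta^2(x)=(x,\,5/4-x)$. Then

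$$2\Psi(x)-3=\lceil x\rceil-x+\max\{5/4-x,\,0\}.$$

This function attains its minimum $1/4$ at the discontinuity $x=1$. ■

Our assumptions on (SP) are those of Hassanzadeh and Ralphs (2014a), cited below as HR.

**A1** $\Xi$ is finite on $\mathcal P_1$.

**A2** $\mathcal P_1$ is compact.

**A3** $\Omega$ is finite.

By A2 and A3, the set $B=\{\beta^\omega(x)\mid x\in\mathcal P_1,\ \omega\in\Omega\}$ of possible right-hand sides is compact.

The main result of HR, their Theorem 4, says that their single-tree version of Benders' algorithm finds a global minimum of (SP) in finitely many steps. We prove it under A1–A3 and the following requirements on the execution, which are made precise in Sections 3 and 4.

**R1** Each call to branch and bound returns.

**R2** The dual solutions and rays recorded in the tree come from a finite set.

**R3** If rays are recorded separately, the leaves selected by the master problem satisfy the inequalities that their rays define.

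HR do not list these as hypotheses. Their algorithm presupposes R1, and their proof appeals to R2 when it counts extreme points and rays. R3 is vacuous for their printed recipe, which absorbs each ray into a dual solution. Every terminating run of that recipe satisfies R1 and R2, so we exclude no run for which their conclusion is true.

Neither R1 nor R2 can be dropped. In particular, the printed recipe can violate R2 and run forever on Example 1, so the theorem is false if no condition is placed on infeasible nodes. On the other hand, R2 and R3 can be met on every instance without changing the form of the dual function or the master problem.

Section 2 discusses earlier proofs. Section 3 describes the cuts stored in the tree and proves the one lemma we need. Section 4 states the algorithm and proves the theorem. Section 5 examines R1–R3, and Section 6 concludes.

## 2 Related Work

For continuous recourse, Benders (1962) proved termination by observing that each unsuccessful iteration produces a new cut from a finite supply. Wolsey (1981) obtained dual functions for integer programs from branch-and-bound trees, and Schrage and Wolsey (1985) used them for sensitivity analysis. Deza et al. (2026) extend that work and discuss the choice of multipliers at infeasible nodes. Carøe and Tind (1998) brought integer programming dual functions into Benders' method for stochastic problems. The single-tree algorithm is due to HR and builds on the warm starting of Ralphs and Güzelsoy (2005).

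When the first-stage domain is finite, termination is immediate, because a repeated iterate passes the stopping test. This is the argument of Hooker and Ottosson (2003), on which Bolusani and Ralphs (2021) rely for their general framework. It does not cover continuous first-stage variables. Ahmed et al. (2019), van der Laan and Romeijnders (2024), and Deng and Xie (2024) allow such variables, but they analyze other algorithms with other cuts.

The only earlier proof of the present theorem that we know is the one in HR. It argues that the algorithm can at worst generate a finite reformulation describing $\phi$ on all of $B$. That reformulation rests on a representation of $\phi$ by its points of strict local convexity, which is developed in a separate report (Hassanzadeh and Ralphs, 2014b). The proof also asserts that only finitely many integer vectors of the representation are relevant over $B$, and that only finitely many branchings can occur before all of them are described. Since A1–A3 do not bound $y$, neither assertion is immediate.

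Our proof dispenses with the representation, the reformulation, and both assertions. It applies Benders' counting argument to one path of the tree, chosen as in the infinity lemma of König (1927). The check of optimality at termination is the standard one, also used by HR. Proposition 1 is an instance of the classical exact penalty principle (Zangwill, 1967).

## 3 Lower Approximation of the Value Function

Each node $t$ of the tree carries a box $l^t\le y\le u^t$, with $l=0$ and $u=+\infty$ at the root. Branching splits the box of a leaf by a disjunction $y_j\le a$ or $y_j\ge a+1$, where $j\le r_2$ and $a\in\mathbb Z$. Thus all finite bounds are integers, and the boxes of the leaves cover $Y$.

A *multiplier* at $t$ is a vector $(\pi,\underline\pi,\bar\pi)$ with $\underline\pi,\bar\pi\ge0$ and with $\bar\pi_j=0$ whenever $u^t_j=+\infty$. With the convention $0\cdot\infty=0$, it defines the affine function

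$$\beta\ \mapsto\ \pi^\top\beta+\underline\pi^\top l^t-\bar\pi^\top u^t. \tag{3.1}$$

A dual solution of the node's LP relaxation is a multiplier with $W^\top\pi+\underline\pi-\bar\pi\le q$, and we call its function an *optimality cut*. A dual ray is a multiplier with $W^\top\pi+\underline\pi-\bar\pi\le0$, and we call its function a *feasibility cut*. For $y$ in the box of $t$, the value of (3.1) at $Wy$ is at most $(W^\top\pi+\underline\pi-\bar\pi)^\top y$. Since $y\ge0$, optimality cuts $f$ and feasibility cuts $g$ satisfy

$$f(Wy)\le q^\top y,\qquad g(Wy)\le0\qquad\text{for all } y \text{ in the box of } t. \tag{3.2}$$

The cuts obtained from each LP solve are recorded at the node and never deleted. R2 says that their multipliers come from a finite set. A node *holds* all cuts recorded so far at itself and its ancestors.

The first LP is solved at the root. It is feasible by A1. It is also bounded, since otherwise the rationality of $W$ would give an integral improving direction, contrary to A1. From then on, every leaf holds the resulting optimality cut, which we call $f_0$.

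**Definition 1** An optimality cut $f$ *certifies* $\beta$ if $f(\beta)\ge\phi(\beta)$. A feasibility cut $g$ *certifies* $\beta$ if $g(\beta)>0$.

To evaluate $\phi(\beta)$, branch and bound resumes from the leaves of the current tree. It returns when every leaf has either a proof of infeasibility or a dual bound at least equal to the incumbent value. Therefore,

$$\text{after }\phi(\beta)\text{ has been evaluated, every leaf holds a cut that certifies }\beta. \tag{3.3}$$

At an infeasible leaf, the certifying cut may be a feasibility cut or, as in HR, an optimality cut whose value at $\beta$ exceeds $\phi(\beta)$. We allow both.

Let $T$ be the set of current leaves. Let $F(t)$ be the set of optimality cuts held by $t$, and let $G(t)$ consist of the feasibility cuts it holds and the zero function. For a weight $\lambda>0$, define

$$\underline\phi(\beta)=\min_{t\in T}\ \max_{f\in F(t),\,g\in G(t)}\ (f+\lambda g)(\beta). \tag{DF}$$

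This is a minimum over leaves of maxima of affine functions, the form used by HR. If no feasibility cuts are recorded, then $\lambda$ plays no role and (DF) is exactly their function. Every $y\in Y$ lies in the box of some leaf, so (3.2) gives $\underline\phi(Wy)\le q^\top y$. Hence

$$f_0\le\underline\phi\le\phi. \tag{3.4}$$

When the integer variables are unbounded, finitely many multipliers can produce infinitely many cuts, because the box varies. Along one path, however, the boxes are nested.

**Lemma 1** *Assume A2, A3 and R2. Let $U\in\mathbb R$, and let $P$ be a finite or infinite path descending from the root. Among the cuts recorded at nodes of $P$, only finitely many distinct ones take a value at most $U$ somewhere on $B$.*

**Proof.** By R2, it suffices to consider one multiplier. Its cuts differ only in the constant $\alpha=\underline\pi^\top l^t-\bar\pi^\top u^t$, and those in question satisfy $\alpha\le U-\min_{\beta\in B}\pi^\top\beta$. Going down $P$, finite bounds tighten in integer steps. Hence $\alpha$ never decreases, and each increase is at least the smallest positive entry of $(\underline\pi,\bar\pi)$. It therefore takes finitely many values below any bound. ■

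## 4 The Algorithm

The master problem is

$$\min_{x\in\mathcal P_1}\ c^\top x+\sum_{\omega\in\Omega}p_\omega\,\underline\phi(\beta^\omega(x)). \tag{MP}$$

Its minimum is attained, since $\underline\phi$ is continuous and $\mathcal P_1$ is compact. HR write it as a mixed integer linear problem in which binary variables select, for each scenario $\omega$, a leaf attaining the minimum in (DF) at $\beta^\omega(x)$. R3 says that, at the optimal solution returned, all feasibility cuts held by this *selected leaf* are nonpositive at $\beta^\omega(x)$.

---

**Benders' Algorithm With a Single Tree**

**Step 0. Initialize**

Let the tree consist of the root. Choose $x^1\in\operatorname{argmin}\{c^\top x\mid x\in\mathcal P_1\}$, and set $\theta^1:=-\infty$ and $k:=1$.

**Step 1. Refine the tree**

a) For each $\omega\in\Omega$, evaluate $\phi(\beta^\omega(x^k))$ by resuming branch and bound in the current tree.

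b) If $\theta^k=\Xi(x^k)$, stop and return $x^k$.

**Step 2. Solve the master problem**

a) Set $k:=k+1$. Let $\underline\phi^k$ be the function (DF) of the current tree, with $\lambda$ large enough for R3.

b) Let $x^k$ solve (MP) for this function, and set $\theta^k:=\sum_\omega p_\omega\,\underline\phi^k(\beta^\omega(x^k))$. Go to Step 1.

---

Iteration $k$ starts when Step 1 is entered with $x^k$. The branching rule, the node order and the choice among optimal solutions are arbitrary.

**Theorem 1** *Under A1–A3 and R1–R3, the algorithm stops after finitely many steps and returns a global minimizer of (SP).*

**Proof.** For $k\ge2$, the optimality of $x^k$ in (MP) and (3.4) give

$$c^\top x^k+\theta^k\le\Psi(x)\qquad\forall x\in\mathcal P_1. \tag{4.1}$$

If the algorithm stops in iteration $k$, the left side equals $\Psi(x^k)$, so $x^k$ is optimal. Suppose that it never stops. By R1, there are infinitely many iterations, and the tree is finite at each of them.

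*Each iteration has an uncertified leaf.* Taking $x=x^1$ in (4.1) gives $\theta^k\le\Xi(x^1)$. Now $\theta^k$ is an average, with fixed positive weights, of the numbers $\underline\phi^k(\beta^\omega(x^k))$, each of which is at least $\min_B f_0$. These numbers therefore have an upper bound $U\ge0$ that does not depend on $k$.

For each $k\ge2$ the stopping test fails, so some scenario has a right-hand side $\hat\beta^k=\beta^\omega(x^k)$ with $\underline\phi^k(\hat\beta^k)<\phi(\hat\beta^k)$. Let $t_k$ be its selected leaf. At $\hat\beta^k$, the optimality cuts held by $t_k$ are at most $\underline\phi^k(\hat\beta^k)$, and its feasibility cuts are at most $0$ by R3. Thus, at the start of iteration $k$,

$$\text{every cut held by }t_k\text{ is at most }U\text{ at }\hat\beta^k\text{, and none certifies }\hat\beta^k. \tag{4.2}$$

*One path carries finitely many cuts.* Call a node *busy* if its subtree contains $t_k$ for infinitely many $k$. The root is busy, and a busy node that is ever branched has a busy child. Following busy children from the root gives a path $P$ that is either infinite or ends at a node that is never branched. In both cases, $P$ contains a leaf of the current tree at all times.

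Every cut recorded on $P$ is held by some later $t_k$. By (4.2) and Lemma 1, only finitely many distinct cuts are ever recorded on $P$. From some time on, a single node $s$ of $P$ therefore holds them all. Since $s$ is busy, there is a $k$ such that, at the start of iteration $k$, the leaf $t_k$ holds every cut that is ever recorded on $P$.

After Step 1a of that iteration, the leaf on $P$ holds a cut certifying $\hat\beta^k$, by (3.3). This cut was recorded on $P$, so $t_k$ already held it at the start of the iteration. This contradicts (4.2). ■

## 5 The Requirements on the Execution

R1 holds, for instance, whenever the LP relaxations of the subproblems have bounded feasible regions. R2 holds on every instance if we record the basic dual solutions and normalized rays produced by the simplex method. Up to finitely many choices, these are determined by a basis, and they depend neither on $\beta$ nor on the values of the bounds. R3 can then always be met by increasing $\lambda$.

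**Proposition 1** *Assume A1–A3, and fix a tree and its cuts as they stand in Step 2. For all sufficiently large $\lambda$, every optimal solution of (MP) satisfies R3.*

**Proof.** The set $\mathcal P_1$ is a finite union of polytopes. Subdivide these into finitely many polytopes, called cells, on which all the functions $\max_{f\in F(t)}f(\beta^\omega(x))$ and $\max_{g\in G(t)}g(\beta^\omega(x))$ are affine. For a given cell and a choice of one leaf per scenario, the objective has the form $a(x)+\lambda v(x)$. Here $a$ and $v\ge0$ are affine, and $v(x)=0$ exactly when the chosen leaves satisfy their feasibility cuts.

There are finitely many cells, choices and vertices. So for large $\lambda$, we have $a+\lambda v>\Psi(x^1)$ at every vertex with $v>0$. An optimal solution $x$, with its selected leaves, minimizes $a+\lambda v$ over its cell, and its value is at most $\Psi(x^1)$ by (3.4). It is a convex combination of vertices with that same value. At these vertices $v=0$, so $v(x)=0$. ■

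Doubling $\lambda$ until R3 holds thus takes finitely many steps. By (3.3), a large $\lambda$ also makes $\underline\phi$ agree with $\phi$ at all right-hand sides evaluated so far, as in HR.

The next two examples show that R1 and R2 cannot be omitted. Neither is used in the proof of Theorem 1.

*Example 2.* Let $\phi(\beta)=\min\{y_3\mid y_1-y_2+y_3=\beta,\ y\in\mathbb Z_+^2\times\mathbb R_+\}$, with one scenario whose right-hand side is the constant $1/2$. Then $\phi(1/2)=1/2$, and A1–A3 hold for any compact $\mathcal P_1$. In any finite tree, the leaf reached by always taking the upward branch has no upper bounds. Its LP value is $0$, so the first call to branch and bound never returns. ■

*Example 3.* At an infeasible leaf, equation (4.10) of HR records a single dual solution: the last dual simplex iterate plus a large multiple of the ray. We apply this recipe to Example 1, using the warm-started dual simplex method with the smallest-index rule.

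The first iterate is $x^1=3/2$. At the root, scenario 1 has an integral LP solution and gives the cut $\beta_1+\beta_2$. Scenario 2 has basis $\{y_1,y_4\}$, gives the cut $\beta_1$, and causes a branching on $y_1$. The leaf $y_1\ge2$ then records the constant cut $2$.

As long as $x^k>1$, both scenarios have $1<\beta_1\le2$. The leaf $y_1\ge2$ has an integral LP solution and is not branched. At the leaf $y_1\le1$, the row $y_1=\beta_1+y_2$ proves infeasibility without a pivot. The basis there stays unchanged, and the recipe records $\beta_1+\mu(\beta_1-1)$ for some $\mu>0$.

Let $M$ be the largest $\mu$ used so far, and let $\psi$ be the master objective. The approximation is exact in scenario 1, so $2\psi(x)-3$ is the smaller of two terms, one for each leaf in scenario 2. The term for $y_1\ge2$ is at least $2-x\ge1/2$. The term for $y_1\le1$ is

$$\max\{5/4-x,\ 0,\ M(x-1)\}.$$

The unique minimizer is therefore $x^{k+1}=1+1/(4M+4)>1$, where $2\psi-3=M/(4M+4)<1/4$. By induction, the master value stays strictly below the optimal value of (SP). The algorithm never stops, however large the multiples $\mu$ are.

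If the ray is instead recorded as the feasibility cut $\beta_1-1$, then (DF) adds it to both root cuts. The displayed term becomes $\max\{5/4-x,0\}+\lambda\max\{x-1,0\}$. For $\lambda>1$ we obtain $x^2=1$, and the algorithm stops in iteration 2. ■

## 6 Conclusions

Under A1–A3 and R1–R3, finite termination of the single-tree Benders' algorithm follows from two facts. Cuts with a common multiplier improve in discrete steps along a path, and every subproblem solve certifies every leaf. No description of the value function and no prior bound on the size of the tree are needed. The argument gives no useful bound on the number of iterations. For implementations with continuous first-stage variables, Example 3 shows that the treatment of infeasible leaves can decide whether the method terminates at all.
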